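\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ym}{y_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Phase retrieval of complex-valued objects via the Kaczmarz method in a worst-case order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Kaczmarz algorithm for phase retrieval converges with high probability from a ball of constant radius around the signal. This paper determines what remains of that ball when the order of the equations is not random. Fix a unit signal in $\C^n$ and draw $m$ sensing vectors uniformly from the unit sphere, where $C_0n\le m\le e^{\sqrt n}$. With probability tending to one, the radius within which the algorithm converges for every order that uses each equation infinitely often lies between $(c_1n/m)^{2n}$ and $(C_1n/m)^{2n}$. From every initial point whose error lies between the latter number and a small constant, some finite order makes the iterate nearly orthogonal to the signal. For real-valued objects the corresponding radius is at least of order $1/(m\sqrt n)$. If each equation must be used exactly once per pass and $m\le n\log^2n$, the radius is $1/n$ up to logarithmic factors, and a fixed cyclic order traps an open set of initial points. The bad orders depend on the signal.
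\end{abstract}

\section{Introduction}
Let $z\in\C^n$ be an unknown unit vector and let $a_1,\dots,a_m\in\C^n$ be known unit vectors. Phase retrieval asks for $z$ given
\begin{equation}\label{eq:problem}
y_j=|a_j^*z|,\qquad j=1,\dots,m.
\end{equation}
A global phase cannot be recovered, so the error of an estimate $x$ is $\dist(x)=\min_\theta\|x-e^{\ii\theta}z\|$.

Wei \cite{Wei} studied the Kaczmarz algorithm for this problem. Local linear convergence of its randomized version was proved for real-valued objects by Tan and Vershynin \cite{TV} and by Jeong and G\"unt\"urk \cite{JG}. For complex-valued objects, Zhang and Yu \cite{ZY} derived it from a convexity property of the amplitude loss, with $m\ge Cn\log n$ uniformly random sensing vectors. Huang and Wang \cite{HW} reduced this to $m\ge Cn$.

All these results control the error on average over the random order. They allow the iterates to leave a ball of constant radius, with a probability bounded by a multiple of the squared initial error. This is the term $\delta_1$ in \cite[Theorem 1]{ZY}, and it is remarked in \cite{JG} that the analogous real bound is not tight. We ask how accurate the initialization must be for this probability to be zero, and for convergence to hold whatever the order.

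\subsection{Kaczmarz algorithm in an arbitrary order for linear systems}
An \emph{order} is a finite or infinite sequence of indices in $\{1,\dots,m\}$. It is \emph{fair} if each index occurs infinitely often. For a consistent linear system, randomization gives a good rate \cite{SV} but is not needed for convergence: the error never increases, and the iterates converge to a solution in every fair order \cite{AA}. Their path has finite length \cite{GT}. For an inconsistent system they remain bounded \cite{ADW,Mesh}.

\subsection{Kaczmarz algorithm in an arbitrary order for phase retrieval}
The projection onto the solution set of the $j$-th equation in \eqref{eq:problem} is
\[
P_jx=x-\rho_j(x)\nu_j(x),\qquad \rho_j(x)=|a_j^*x|-y_j,\qquad \nu_j(x)=\frac{a_j^*x}{|a_j^*x|}\,a_j .
\]
The case $a_j^*x=0$ never arises below. An order $j_1,j_2,\dots$ generates the \emph{run} $x_k=P_{j_k}x_{k-1}$.

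Put $\ym=\min_jy_j$. For real-valued objects all signs are correct once the error is below $\ym$, and the linear theory applies from then on. For complex-valued objects the solution sets are curved, so there is no neighborhood in which the iteration is linear.

\subsection{Contribution and Main Result}
For uniformly random sensing vectors, the paper proves the following with high probability.
\begin{itemize}
\item If $C_0n\le m\le e^{\sqrt n}$, the radius of convergence for all fair orders is $(n/m)^{2n}e^{O(n)}$. Above this scale and up to a constant radius, \emph{every} initial point can be driven to a vector nearly orthogonal to $z$.
\item If $C_0n\le m\le n\log^2n$ and each pass is a permutation of the equations, the radius is $\ym$ up to logarithmic factors. A single cyclic order gives the upper bound.
\end{itemize}
To our knowledge, neither radius has been determined before.

Several ingredients come from earlier work. The stability proof is a quantitative, nonlinear form of the induction on dimension used for affine projections in \cite{ADW,Mesh}. Turning a vector with little loss by many projections is a familiar device; see \cite{KP} and \cite[Example 2]{SY}. Errors pointing along one sensing vector were used in \cite{LWW} to disprove one-point convexity of the intensity loss. Triangular truncation was applied to Kaczmarz sweeps in \cite{OZ}, and local convergence of projections onto manifolds was studied in \cite{LM}. The exponential scale of the worst square submatrix of a Gaussian matrix was found by Shmalo \cite{Sh}; see also \cite{WHY}. Section~\ref{sec:small} uses a second moment argument of the kind used for that problem.

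\subsection{Notation}
The letters $C,c$ denote positive absolute constants, $n$ is large, and ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$. The symbol $O(t)$ stands for a number, vector or operator of norm at most $Ct$.

We view $\C^n$ as a real space with inner product $\ip uv=\mathrm{Re}(u^*v)$. Spans, orthogonality and volumes are real. The orthogonal projection onto $V$ is $Q_V$, and $vv^T$ is the map $h\mapsto\ip vhv$. Set
\[
d=2n-1,\qquad \cH=(\ii z)^\perp,\qquad \Pi_j=I-a_ja_j^T .
\]
Multiplying $a_j$ by a phase does not change $P_j$, so we assume $a_j^*z=y_j$. Then $a_j\in\cH$.

A point $x$ is \emph{aligned} if $z^*x>0$. In that case $x=z+h$ with $h\in\cH$ and $\dist(x)=\|h\|$. The maps $P_j$ commute with multiplication by a phase, so we may align an iterate at any time. The functions $\dist$ and $\rho_j$ are $1$-Lipschitz.

For a set $S$ of indices, $A_S$ is the complex matrix with columns $a_j$, $j\in S$. We write $B_Sh=(\ip{a_j}h)_{j\in S}$ and $\rho_S=(\rho_j)_{j\in S}$, and $B_S^+$ is the pseudoinverse.

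The function $\rho_j$ is convex with gradient $\nu_j$. If $|a_j^*x|\ge y_j/2$ and $w=a_j^*(x'-x)$, then
\begin{equation}\label{eq:taylor}
\|\nu_j(x')-\nu_j(x)\|\le\frac{4|w|}{y_j},\qquad
0\le\rho_j(x')-\rho_j(x)-\ip{\nu_j(x)}{x'-x}\le\frac{4|w|^2}{y_j}.
\end{equation}
The first bound is the inequality $|u'/|u'|-u/|u||\le2|u'-u|/|u|$, and the second follows from it by convexity.

\section{Main Result}\label{sec:main}
In both theorems $z$ is a fixed unit vector, and $a_1,\dots,a_m$ are independent and uniform on the unit sphere of $\C^n$.

\begin{thm}\label{thm:main}
There are absolute constants $C_0,c_0,C_1,c_1>0$ such that, if $C_0n\le m\le e^{\sqrt n}$, the following hold with high probability, simultaneously for all $x_0$.

(a) Suppose $\dist(x_0)\le(c_1n/m)^{2n}$. Then $\dist(x_k)\le2\dist(x_0)$ for every order and every $k$, and $\dist(x_k)\to0$ for every fair order.

(b) Suppose $(C_1n/m)^{2n}\le\dist(x_0)\le c_0$. Then some finite order ends at a point $x_k$ with
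\[
\|x_k\|\ge1/2,\qquad |z^*x_k|\le3/n .
\]
If $\dist(x_0)\ge n^{-0.9}$, one can take $k\le Cn\log n$. For every $x_0$ in the stated range there is also a fair order with $\liminf_k\dist(x_k)\ge c_0$.
\end{thm}

The randomized algorithm follows each finite order with positive probability. So its probability of leaving the ball of radius $1/2$ is zero in case (a) and positive in case (b).

\begin{thm}\label{thm:cyclic}
If $C_0n\le m\le n\log^2n$, the following hold with high probability.

(a) If $\dist(x_0)\le\ym/\log^Cn$, then $\dist(x_k)\to0$ for every order that is an infinite concatenation of permutations of $\{1,\dots,m\}$.

(b) There are a permutation and a nonempty open set $U\subset\{x:\ym\le\dist(x)\le3\ym\}$ such that one pass in this order maps $U$ into $U$.
\end{thm}

Each $y_j^2$ has the $\mathrm{Beta}(1,n-1)$ distribution. Hence $\ym$ is within a factor $\log n$ of $(mn)^{-1/2}$ with high probability.

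The orders in Theorem~\ref{thm:main}(b) alternate between turning the error and enlarging it. Fix a sufficiently small absolute constant $\eta>0$. A unit vector $v\in\cH$ is an \emph{amplifier at scale $r$} if, from every $x$ with $\|x-z-rv\|\le\eta r$, some finite order ends with error in $[1.3r,1.6r]$.

The proof has three steps. Section~\ref{sec:stable} gives a deterministic radius of convergence for all orders (Theorem~\ref{thm:stable}). Section~\ref{sec:fold} gives a deterministic condition for a vector to be an amplifier (Theorem~\ref{thm:fold}). Section~\ref{sec:gauss} evaluates the radius for random sensing vectors and finds amplifiers at all larger scales (Theorem~\ref{thm:gauss}). Theorem~\ref{thm:cyclic} is proved in Section~\ref{sec:cyclic}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorems~\ref{thm:stable} and \ref{thm:gauss}(i).

For (b), let $r_1$ be as in Theorem~\ref{thm:gauss}, take $C_1$ large, and put $c_0=r_1/16$. Suppose the error $r$ lies in $[(C_1n/m)^{2n},r_1]$. Theorem~\ref{thm:gauss}(iii) gives an amplifier $v$ at a scale $r'$ with $r'\le r\le(1+\eta/4)r'$. Turn the error toward $v$ by Theorem~\ref{thm:gauss}(ii), and then amplify it. This \emph{round} multiplies the error by a factor in $[1.2,1.6]$.

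Repeat rounds until the error lies in $[r_1/4,r_1/2]$. Then turn it toward a vector $v$ with $z^*v=0$ and apply Theorem~\ref{thm:gauss}(iv). This gives the finite order. If $\dist(x_0)\ge n^{-0.9}$, there are $O(\log n)$ rounds of $O(n)$ steps each.

For the fair order, again reach an error $r\in[r_1/4,r_1/2]$. To use a prescribed index $j$, turn the error toward $0.6a_j+0.8v'$, where $v'\in\cH$ is a unit vector with $a_j^*v'=0$. Then $\rho_j(x)=0.6r+O(\eta r)$ and $\nu_j(x)=a_j+O(\eta)$, so
\[
P_jx=z+0.8rv'+O(\eta r).
\]
If the error has dropped below $r_1/4$, restore it by rounds. Do this for $j=1,\dots,m$ cyclically. The error never again falls below $r_1/16$.
\end{proof}

\section{Step 1: Convergence in every order under a deterministic condition}\label{sec:stable}
Assume $m\ge d$. Let $\Delta_s$ be the smallest $s$-dimensional volume spanned by $s$ of the sensing vectors. It is nonincreasing in $s$. Put
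\[
\Delta=\min(\Delta_d,\Delta_{d-1}^2).
\]

\begin{thm}\label{thm:stable}
Suppose $\ym\Delta>0$ and $\dist(x_0)\le c^d\ym\Delta$, where $c$ is a small absolute constant. Then $\dist(x_k)\le2\dist(x_0)$ in every order, and $\dist(x_k)\to0$ in every fair order.
\end{thm}

\begin{lemma}\label{lem:flag}
Let $e_1,\dots,e_s$ be linearly independent unit vectors, and let $Q_l$ project onto the span of the first $l$. If $|\ip{e_l}h|\le\epsilon+4\|Q_{l-1}h\|$ for all $l\le s$, then $\|Q_sh\|\le7^s\epsilon/\vol(e_1,\dots,e_s)$.
\end{lemma}
\begin{proof}
Let $\delta_l=\|e_l-Q_{l-1}e_l\|\le1$. Then
\[
\|Q_lh\|\le\|Q_{l-1}h\|+\frac{|\ip{e_l}h|+\|Q_{l-1}h\|}{\delta_l}\le\frac{\epsilon+6\|Q_{l-1}h\|}{\delta_l}.
\]
The volume is $\prod_l\delta_l$, so the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:length}
Suppose a run uses only indices from $S$, where $|S|\le d-1$, and all its errors are at most $r\le c^d\ym\Delta$. If it starts at $x$, its path has length at most $L\max_{j\in S}|\rho_j(x)|$, where $L=2d\,7^d/\Delta$.
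\end{lemma}
\begin{proof}
We first treat the linear iteration $h\mapsto\Pi_jh$. For an order $j_1,\dots,j_k$ in $S$ and suitable signs, its length is
\[
\sum_t\pm\ip{a_{j_t}}{\Pi_{j_{t-1}}\cdots\Pi_{j_1}h}=\Big\langle\sum_t\pm\Pi_{j_1}\cdots\Pi_{j_{t-1}}a_{j_t},\,h\Big\rangle .
\]
The sum on the right is obtained from $0$ by applying the maps $u\mapsto\Pi_ju\pm a_j$ for $j=j_k,\dots,j_1$. Each map is the projection onto a hyperplane $\ip{a_j}u=\pm1$.

Let $u$ be the iterate of largest norm in this auxiliary sequence. List the distinct sensing vectors used to reach it as $e_1,e_2,\dots$, most recently used first. Let $u'$ be the iterate just after the last use of $e_l$. Then $u-u'$ lies in the span of $e_1,\dots,e_{l-1}$, and $\|u'\|\le\|u\|$. Thus $\|u-u'\|\le2\|Q_{l-1}u\|$, which gives $|\ip{e_l}u|\le1+2\|Q_{l-1}u\|$. By Lemma~\ref{lem:flag}, $\|u\|\le7^d/\Delta_{d-1}$.

Let $\lambda(h)$ be the supremum of the linear lengths over all orders in $S$. It is a seminorm, and
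\[
\lambda(h)\le7^d\|h\|/\Delta_{d-1},\qquad \lambda(\Pi_jh)\le\lambda(h)-|\ip{a_j}h|\quad(j\in S).
\]

For the nonlinear run put $p(x)=B_S^+\rho_S(x)$, so that $\ip{a_j}{p(x)}=\rho_j(x)$. Each $a_j$, $j\in S$, is at distance at least $\Delta_{d-1}$ from the span of the others, whence $\|B_S^+\|\le\sqrt d/\Delta_{d-1}$. By \eqref{eq:taylor},
\[
\rho_k(P_jx)=\rho_k(x)-\rho_j(x)\big(\ip{a_k}{a_j}+O(r/\ym)\big).
\]
Therefore $p(P_jx)=\Pi_jp(x)+O\big(|\rho_j(x)|\,dr/(\ym\Delta_{d-1})\big)$. The bound on $r$ now gives
\[
\lambda(p(P_jx))\le\lambda(p(x))-|\rho_j(x)|/2 .
\]
Summing over the run bounds its length by $2\lambda(p(x))$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:record}
Suppose a finite run from $x'$ to $x$ ends with error $r\le c^d\ym\Delta$. Suppose all its squared errors are at most $r^2+\xi^2$, where $0\le\xi\le r$. If the run uses at least $d$ distinct indices, then
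\[
r\le r/4+C7^d\xi/\Delta .
\]
Otherwise the same quantity bounds $\|x-x'\|$.
\end{lemma}
\begin{proof}
Multiply the whole run by one phase so that $x=z+h$ is aligned. List the distinct indices as $k_1,k_2,\dots$, most recently used first. Put $e_l=\nu_{k_l}(x)$ and define $Q_l$ as in Lemma~\ref{lem:flag}.

For $l\le d-1$, let \emph{window $l$} be the longest final segment of the run that uses only $k_1,\dots,k_l$. Let $\tilde x$ be its point farthest from $x$, and put $W_l=\|\tilde x-x\|$, with $W_0=0$. Each of these $l$ equations holds exactly somewhere in the window. Their residuals at its first point are therefore at most $2W_l$. By Lemma~\ref{lem:length}, the window has length at most $2LW_l$.

By \eqref{eq:taylor}, each step in the window is along a vector within $4W_l/\ym$ of one of $e_1,\dots,e_l$. Hence
\[
\|(I-Q_l)(\tilde x-x)\|\le8LW_l^2/\ym .
\]
At an aligned point with error at most $2r$ we have $|\mathrm{Im}(z^*\nu_j)|\le Cr$. So a step changes the argument of the inner product with $z$ by at most $Cr$ times its length. It follows that $|\arg z^*\tilde x|\le CrLW_l$, and
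\[
r^2+2\ip h{\tilde x-x}+W_l^2=\|\tilde x-z\|^2\le r^2+\xi^2+C(rLW_l)^2 .
\]
Combining the last two displays gives
\[
W_l^2\le\xi^2+2\|Q_lh\|W_l+C\big(rL/\ym+r^2L^2\big)W_l^2 .
\]
The last coefficient is at most $1/2$, so $W_l\le4\|Q_lh\|+2\xi$.

The first point of window $l-1$ satisfies equation $k_l$, so $|\rho_{k_l}(x)|\le W_{l-1}$. Applying \eqref{eq:taylor} to the points $x$ and $z$ gives, for $l\le d$,
\[
|\ip{e_l}h|\le4r^2/\ym+2\xi+4\|Q_{l-1}h\| .
\]
By multilinearity, $\vol(e_1,\dots,e_l)\ge\Delta-4dr/\ym\ge\Delta/2$. Lemma~\ref{lem:flag} yields
\[
\|Q_lh\|\le r/16+4\cdot7^d\xi/\Delta .
\]
If there are $d$ distinct indices, then $e_1,\dots,e_d$ span $(\ii x)^\perp$, which contains $h$. So $r=\|Q_dh\|$. If there are only $l<d$, then window $l$ is the whole run and $\|x-x'\|\le W_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
A step at most doubles the error, since $|\rho_j(x)|\le\dist(x)$. Suppose $x_k$ is the first iterate with error $r>2\dist(x_0)$. Then $r\le4\dist(x_0)$, and Lemma~\ref{lem:record} applies with $\xi=0$. It gives $r\le r/4$ or $\|x_k-x_0\|\le r/4$, and both are impossible.

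Now suppose the order is fair and $\bar r=\limsup\dist(x_k)>0$. For every small $\xi>0$, some late segment uses all indices, ends with error $r\ge\bar r/2$, and satisfies the hypothesis of Lemma~\ref{lem:record}. Letting $\xi\to0$ gives a contradiction.
\end{proof}

\section{Step 2: Amplification under a deterministic condition}\label{sec:fold}
Repeated sweeps through a well-conditioned set $S$ of equations hold the iterate on their common solution manifold. One more equation, nearly tangent to this manifold, can cut it at $z$ and again near $z+\ell v$. Alternating between the two then carries $z+0.6\ell v$ toward the second intersection.

To state this precisely, let $|S|\le d$ and suppose $B_S$ is onto. Put $F=\ker B_S\subset\C^n$. Take an index $j_0\notin S$ and write $a=a_{j_0}$, $y=y_{j_0}$. Define
\[
\beta=Q_Fa,\qquad a=\beta+\sum_{j\in S}\lambda_ja_j\ \ (\lambda_j\in\R),\qquad H=\frac{aa^*}y-\sum_{j\in S}\lambda_j\frac{a_ja_j^*}{y_j}.
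\]
For $x=z+h$ we have the identity
\begin{equation}\label{eq:q}
q(h):=\ip\beta h+\tfrac12\ip h{Hh}=\frac{|a^*x|^2-y^2}{2y}-\sum_{j\in S}\lambda_j\frac{|a_j^*x|^2-y_j^2}{2y_j}.
\end{equation}

\begin{thm}\label{thm:fold}
There is an absolute constant $C_2\ge1$ with the following property. Let $\Gamma=\max(1/y,\sqrt d)$, $M\ge\log d$, $\ell>0$, $\kappa\in\R$, and let $v\in F\cap\cH$ be a unit vector. Suppose that
\begin{gather}
\min_{j\in S}y_j\ge\frac1{2\sqrt d},\qquad\|A_S\|,\|B_S^+\|\le M,\qquad|\kappa|\ge\frac\Gamma M,\qquad\Gamma\ell\le M^{-C_2},\label{eq:H1}\\
\|Q_FHQ_F-\kappa vv^T\|\le\eta|\kappa|,\qquad\|\beta+\tfrac12\kappa\ell v\|\le\eta|\kappa|\ell.\label{eq:H2}
\end{gather}
Then $v$ is an amplifier at scale $0.6\ell$.
\end{thm}

A \emph{sweep} through an ordered set $S$ uses each of its indices once. Let $\Pi_S$ be the corresponding product of the $\Pi_j$. The next lemma allows sets of any size.

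\begin{lemma}\label{lem:sweep}
Let $M\ge\max(2,\|A_S\|,\log|S|)$. For every $h\in\C^n$,
\begin{equation}\label{eq:lin}
\|\Pi_Sh\|^2\le\|h\|^2-M^{-C}\|B_Sh\|^2 .
\end{equation}
Let $x=z+h$ and $\rho=\rho_S(x)$, and suppose $\epsilon:=\|h\|/\min_Sy_j\le M^{-C}$. Let the sweep from $x$ end at $x'$, with signed step lengths $s\in\R^S$. Then $\|s\|\le3\|\rho\|$, all iterates lie within $3M\|\rho\|$ of $x$, and
\begin{equation}\label{eq:sweep}
x'=z+\Pi_Sh+O(M^C\epsilon\|h\|).
\end{equation}
If $B_S$ is onto, then also $\rho_S(x')=B_S\Pi_SB_S^+\rho+O(M^C\epsilon\|\rho\|)$.
\end{lemma}
\begin{proof}
The strictly lower triangular part $X_<$ of a $k\times k$ matrix $X$ splits dyadically into $\lceil\log_2k\rceil$ pieces. Each piece consists of submatrices of $X$ in disjoint rows and columns. Thus
\begin{equation}\label{eq:tri}
\|X_<\|\le\lceil\log_2k\rceil\,\|X\| .
\end{equation}
Write $B=B_S$, $G=BB^T$ and $T=G_<$. The linear sweep has steps $s^0=-(I+T)^{-1}Bh$ and ends at $\Pi_Sh=h+B^Ts^0$. By Pythagoras, $\|h\|^2-\|\Pi_Sh\|^2=\|s^0\|^2$. Together with \eqref{eq:tri} this gives \eqref{eq:lin}. The symmetric part of $I+T$ is $(I+G)/2$, so $I+T$ and its principal submatrices have inverses of norm at most $2$.

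We have $\|\rho\|\le M\|h\|$. On the ball of radius $4M^2\|h\|$ about $z$, each $\nu_j$ equals $a_j$ times a phase $1+O(M^2\epsilon)$. While the sweep stays in this ball, the mean value theorem for $\rho_j$ gives
\[
(I+\tilde T)s=-\rho,\qquad \tilde T=\mathrm{Re}\big(D_1(A_S^*A_S)_<D_2\big),
\]
where $D_1,D_2=I+O(M^2\epsilon)$ are diagonal. By \eqref{eq:tri}, $\tilde T=T+O(M^C\epsilon)$.

Apply this to successive initial segments of the sweep. It gives $\|s\|\le3\|\rho\|$ and a displacement of at most $3M\|\rho\|$, so the sweep does stay in the ball. Moreover,
\begin{gather*}
s=-(I+T)^{-1}\rho+O(M^C\epsilon\|\rho\|),\qquad \rho=Bh+O(M\epsilon\|h\|),\\
x'=x+B^Ts+O(M^C\epsilon\|s\|),\qquad \rho_S(x')=\rho+Gs+O(M^C\epsilon\|s\|).
\end{gather*}
The remaining claims follow by substitution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
The exponents $C$ below do not depend on $C_2$. We choose $C_2$ so large that every term $M^C\Gamma\ell$ is $o(1)$. Since $\|\lambda\|\le M$, the hypotheses give
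\[
\|H\|\le M^C\Gamma\le M^C|\kappa|,\qquad |\kappa|\le2\|H\|.
\]
Let $\mathcal M=\{x:\rho_S(x)=0\}$.

\emph{Returning to $\mathcal M$.} Let $\hat x=z+h\in\mathcal M$ with $\|h\|\le\ell$. Let $\hat Q$ project onto the orthogonal complement of the vectors $\nu_j(\hat x)$, $j\in S$. By \eqref{eq:taylor}, the matrix with these rows is $B_S+O(M\sqrt d\,\ell)$. So its pseudoinverse has norm at most $2M$, and $\hat Q=Q_F+O(M^C\sqrt d\,\ell)$.

We claim that, for $\|u\|\le\ell$, repeated sweeps through $S$ carry $\hat x+u$ to a limit $x^\infty\in\mathcal M$ with
\begin{equation}\label{eq:return}
x^\infty=\hat x+\hat Qu+O(M^C\sqrt d\,\|u\|^2).
\end{equation}
Indeed, $\|\rho_S(\hat x+u)\|\le M\|u\|$. By Lemma~\ref{lem:sweep}, each sweep that starts within $M^C\ell$ of $z$ multiplies $\|B_S^+\rho_S\|$ by at most $1-M^{-C}$. By induction the sweeps converge, all iterates stay within $M^C\|u\|$ of $\hat x$, and the step vectors satisfy $\sum_k\|s^{(k)}\|\le M^C\|u\|$.

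Each step is along $\nu_j(\hat x)$ times a phase $1+O(M^C\sqrt d\,\|u\|)$. Summing sweep by sweep gives $\|\hat Q(x^\infty-\hat x-u)\|\le M^C\sqrt d\,\|u\|^2$. Both $\hat x$ and $x^\infty$ lie in $\mathcal M$, so \eqref{eq:taylor} gives
\[
|\ip{\nu_j(\hat x)}{x^\infty-\hat x}|\le8\sqrt d\,|a_j^*(x^\infty-\hat x)|^2\qquad(j\in S).
\]
This bounds $(I-\hat Q)(x^\infty-\hat x)$ by $M^C\sqrt d\,\|u\|^2$ and proves \eqref{eq:return}. The same estimate for the pair $z,\hat x$ shows that $h=Q_Fh+O(M^C\sqrt d\,\ell^2)$.

\emph{Moving along $\mathcal M$.} Write $Q_Fh=\ell(tv+e)$ with $e\perp v$. Assume $0.55\le t\le0.9$ and $\|e\|\le0.1$. By \eqref{eq:H2},
\[
q(h)=\tfrac12\kappa\ell^2\big(t(t-1)+O(\eta)\big),\qquad \hat Q(\beta+Hh)=\kappa\ell\big((t-\tfrac12)v+O(\eta)\big).
\]
We have $|a^*\hat x|=(1+o(1))y$. So \eqref{eq:q} and its gradient give, with scalar factors $1+o(1)$,
\[
\rho_{j_0}(\hat x)=(1+o(1))q(h),\qquad \hat Q\nu_{j_0}(\hat x)=(1+o(1))\hat Q(\beta+Hh).
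\]
Apply $P_{j_0}$ and then return to $\mathcal M$. In \eqref{eq:return} we have $u=-\rho_{j_0}(\hat x)\nu_{j_0}(\hat x)$, and the remainder is $O(M^C\sqrt d\,\kappa^2\ell^4)=o(\kappa^2\ell^3)$. Hence
\[
x^\infty-\hat x=\tfrac12\kappa^2\ell^3\big(t(1-t)(t-\tfrac12)v+O(\eta)\big).
\]
Thus $t$ increases by an amount between $c(\kappa\ell)^2$ and $(\kappa\ell)^2=o(1)$, while $e$ changes by $O(\eta)$ times that amount.

Now start within $0.6\eta\ell$ of $z+0.6\ell v$. By \eqref{eq:return} with $\hat x=z$, we reach $\mathcal M$ with $t=0.6+O(\eta)$ and $e=O(\eta)$. After finitely many moves along $\mathcal M$ we reach $z+0.9\ell v+O(\eta\ell)$. Its error is $(1.5+O(\eta))\,0.6\ell$.

Only finitely many limits were taken, and each projection used is continuous at the point where it is applied. Working backward from the last limit, we may therefore replace each limit by finitely many sweeps.
\end{proof}

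\section{Step 3: The Gaussian model}\label{sec:gauss}
\begin{thm}\label{thm:gauss}
There is an absolute constant $r_1>0$ such that, under the assumptions of Theorem~\ref{thm:main}, the following hold with high probability.
\begin{itemize}
\item[(i)] $\ym\Delta\ge(cn/m)^{2n}$.
\item[(ii)] Let $x$ have error $r\in(0,r_1]$ and let $v\in\cH$ be a unit vector. Some order of length at most $Cn$ ends, after alignment, within $\eta r/4$ of $z+rv$. The error stays above $r/2$ on the way.
\item[(iii)] There is an amplifier at every scale $r=(1+\eta/4)^{-k}$, $k\in\mathbb N$, in $[(Cn/m)^{2n},r_1]$. For $r\ge d^{-0.9}$, amplification takes at most $d$ steps and keeps the error above $r/2$.
\item[(iv)] Let $1/2\le\|x\|\le2$ and $\|x-(z^*x)z\|\ge r_1/8$. Some order of length at most $Cn$ carries $x$ to a point $x'$ with $\|x'\|\ge1/2$ and $|z^*x'|\le3/n$.
\end{itemize}
\end{thm}

With our phase normalization we may write
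\[
a_j=g_j/\|g_j\|,\qquad g_j=R_jz+\gamma_j .
\]
Here $R_j$ has the Rayleigh density $te^{-t^2/2}$, and $\gamma_j$ is an independent standard Gaussian vector in $\cH\cap z^\perp$. Relative to the standard Gaussian measure on $\cH$, the vector $g_j$ has density $\sqrt{2\pi}\max(\ip gz,0)$. If $\tilde g_j=\pm g_j$ with an independent random sign, then $\tilde g_j$ has density $\sqrt{\pi/2}\,|\ip gz|$.

Since $m\le e^{\sqrt n}$, with high probability $\|g_j\|^2=(1+o(1))d$ uniformly in $j$. All events below are intersected with this one. We use two standard facts.
\begin{itemize}
\item[(F1)] An $s\times k$ standard Gaussian matrix with $s\le k$ has all singular values within $\sqrt s+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$. For $k$ independent isotropic subgaussian vectors in dimension $s$, real or complex, the same holds with $C\sqrt s+t$ and $2e^{-ct^2}$. The constants depend only on the subgaussian norm \cite[Corollary 5.35, Theorem 5.39]{V}.
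\item[(F2)] Consider a family of subsets of $\R^d$, each an intersection of at most ten half-spaces and each of probability at least $p$. Its VC dimension is $O(d)$. So $m\ge C(p)d$ independent samples meet every set of the family, with high probability \cite{BEHW}.
\end{itemize}

Part (iii) is proved separately for large, small and intermediate scales. Put $D=3C_2+7$. There are $O(n^{3/2})$ scales in total. It therefore suffices to bound the failure probability at each scale by $e^{-n^c}$, outside an event of probability $o(1)$ that does not depend on the scale. In the two ranges that use Theorem~\ref{thm:fold}, we set $\ell=r/0.6$ and let $\eta'$ be a small constant multiple of $\eta$.

\subsection{Proof of (i)}
Since $\Pr(y_j\le t)\le nt^2$, we have $\ym\ge1/(mn)$ with high probability.

Write the vectors $g_j$, $j\in S$, as the rows of a matrix $[R\mid G]$, where the column $R$ contains the $R_j$. Given $R$, multiply on the left by an orthogonal matrix that sends $R$ to $(\|R\|,0,\dots,0)^T$. This preserves the volume and the law of $G$. So, with independent chi variables, the volume of the $g_j$ is at least
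\[
\chi_{2d}\,\chi_1\cdots\chi_{d-1}\quad(|S|=d),\qquad \chi_{2d-2}\,\chi_2\cdots\chi_{d-1}\quad(|S|=d-1).
\]
For $0\le p\le2$ and $k\ge3$ we have $\E\chi_k^{-p}\le Ck^{-p/2}$. For $0\le p<k\le2$ we have $\E\chi_k^{-p}\le C/(k-p)$.

Let $V_S$ be the volume of the $a_j$ if $|S|=d$, and its square if $|S|=d-1$. These moments give $\Pr(V_S\le t)\le C^dt^\theta/(1-\theta)$ for $1/2\le\theta<1$. There are at most $N=(em/d)^d$ sets of each size. Take $1-\theta=1/\log N$ and $t=c^d/N$. A union bound shows that $\Delta\ge c^d/N$ with high probability, and (i) follows.

\subsection{Proof of (ii)}
Let $\theta$ be a small constant multiple of $\eta^2$, and let $K=C/\theta$. For orthonormal $p,q\in\cH$, consider the conditions
\[
\theta\le\ip gp\le2\theta,\quad-2\le\ip gq\le-1,\quad|\ip{\ii g}p|,|\ip{\ii g}q|\le K,\quad|\ip gz|\ge1/K .
\]
Under the standard Gaussian measure, the first two have joint probability at least $c\theta$, and the others fail with probability $O(1/K)$. So $\tilde g_j$ satisfies all of them with probability at least $c\theta/K$. Keep the more likely sign of $\ip gz$ and apply (F2). With high probability, for every pair $p,q$ some $\tilde g_j$ satisfies the conditions.

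Let $x=z+rp$ be aligned. Write $v=p\cos\phi+q\sin\phi$ with $\phi\in[0,\pi]$, and choose $j$ for this pair. With $w=ra_j^*p$, \eqref{eq:taylor} gives
\[
P_jx=z+r\Pi_jp+\zeta a_j,\qquad\zeta\in\C,\quad|\zeta|\le C|w|^2/y_j\le C_\theta r^2/\sqrt d .
\]
Aligning moves this point by $O(y_j|\zeta|)\le C_\theta r^2/d$. Also $|a_j^*p|,|a_j^*q|\le C_\theta/\sqrt d$. So if $r_1$ is small in terms of $\theta$, the new aligned error vector $h'$ satisfies
\[
\|h'\|=r\big(1+O(\theta^2/d)\big),\qquad\ip{h'}p=r\big(1+O(\theta^2/d)\big),\qquad\ip{h'}q\ge c\theta r/d .
\]
While $\eta/16\le\phi\le3\pi/4$, each step raises $\cos\phi$ by at least $(c\theta\sin\phi-C\theta^2)/d\ge c\theta\eta/d$. Thus $\phi<\eta/16$ after at most $Cd/(\theta\eta)$ steps. Meanwhile the error changes by a factor $1+O(\theta/\eta)$.

If initially $\phi>3\pi/4$, first turn toward a unit vector in $\cH$ orthogonal to both $p$ and $v$. This proves (ii).

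\subsection{Proof of (iii) for $d^{-0.9}\le r\le r_1$}
At these scales we force a set of nearly orthogonal measurements to the opposite phase. Put $s=\lceil r^2d\rceil$ and $t=2r/(3\sqrt s)$. The event $1\le R_j/(t\sqrt d)\le1+\eta$ has probability at least $c\eta\min(1,r^2d)$. So, except with probability $e^{-cd^{0.2}}$, there is a set $S$ of $s$ such indices.

We choose $S$ using only the $R_j$. By (F1), $\|A_S^*A_S-I\|\le\eta$ if $r_1$ is small. Let $v$ be the unit vector along $-\sum_Sa_j$. Any admissible starting point has the form
\[
x=z-\tfrac32\textstyle\sum_Sy_ja_j+O(\eta r).
\]
As long as some unused $j\in S$ satisfies $|a_j^*x+y_j/2|\le\sqrt\eta\,y_j$, apply $P_j$. This adds $(-\frac12+O(\sqrt\eta))y_ja_j$ to the iterate.

Let $T$ be the set of unused indices at the end, and $y_T=(y_j)_{j\in T}$. Near orthogonality gives $\|A_T^*x+y_T/2\|\le C\eta r$. The stopping rule then gives $\|y_T\|\le C\sqrt\eta\,r$. So the final point is
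\[
z-2\textstyle\sum_Sy_ja_j+O(\sqrt\eta\,r)=z+\tfrac43rv+O(\sqrt\eta\,r).
\]
Each intermediate point is $z-\sum_S\mu_jy_ja_j+O(\sqrt\eta\,r)$ with $\mu_j\in\{3/2,2\}$, so its error exceeds $r/2$.

\subsection{Proof of (iii) for $(Cn/m)^{2n}\le r\le d^{-D}$}\label{sec:small}
Here we apply Theorem~\ref{thm:fold} with $|S|=d-1$. The set $S$ comes from the first half of the indices and $j_0$ from the second.

\emph{A family of subsystems.} With high probability, at least $cm$ indices in the first half have $R_j\in[1,2]$. Condition on these $R_j$ and form $d-1$ disjoint groups of $b=\lfloor cm/d\rfloor$ such indices. Label each group by $\mathbb Z_b$. Consider the sets $S$ that take one index from each group, with labels summing to zero. There are $N=b^{d-2}$ of them, and any two differ in at least two groups. Since $m\le e^{\sqrt n}$, we have $N\ge(cm/n)^{2n}$. Hence $N\ell\ge1$ in our range.

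Let $G_S$ be the square Gaussian matrix with rows $\gamma_j$, $j\in S$. Call $S$ \emph{good} if $\|G_S\|\le3\sqrt d$ and each row is at distance at least $d^{-3/2}$ from the span of the others. This fails with probability $O(d^{-1/2})$. A good set has $\|G_S^{-1}\|\le d^2$, and so $\|B_S^+\|\le d^3$.

Let $v_S\in\cH$ be a unit vector orthogonal to the $g_j$, $j\in S$, and put $v'_S=v_S-\ip{v_S}zz$. The relation $G_Sv_S'=-\ip{v_S}z(R_j)_{j\in S}$ shows that $\|v_S'\|\ge1/4$ when $S$ is good.

Let $\sigma_{SS'}$ be the sine of the angle between $v_S$ and $v_{S'}$. For $j\in S'\setminus S$ we have $\sigma_{SS'}\ge|\ip{g_j}{v_S}|/(2\sqrt d)$. Given the rows of a good $S$, two such inner products have a bounded joint density. Thus $\E[1_{\{S\text{ good}\}}/\sigma_{SS'}]\le C\sqrt d$. By Markov's inequality, with high probability at least $N/2$ sets are good and
\begin{equation}\label{eq:spread}
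\sum_{S\ne S'\text{ good}}1/\sigma_{SS'}\le d^{3/4}N^2 .
\end{equation}
This event does not depend on $r$. Fix a first half for which it holds.

\emph{The last equation.} Fix a good $S$ and write $v=v_S$, $v'=v'_S$. Let $g=g^\parallel+\tau v$ be standard Gaussian in $\cH$, where $g^\parallel\perp v$. If $\ip gz>0$ and $a=g/\|g\|$, the quantities of Section~\ref{sec:fold} satisfy
\begin{equation}\label{eq:last}
\|g\|\beta=\tau v,\qquad\|g\|\ip v{Hv}=\frac{\tau^2+\ip g{\ii v'}^2}{\ip gz}-\ip g\xi,\qquad\xi=B_S^+\Big(\frac{|a_j^*v|^2}{y_j}\Big)_{j\in S}.
\end{equation}
Here $\xi\perp v$ and $\|\xi\|\le2d^4$. The vector $\ii v'$ lies in $\cH$ and is orthogonal to $z$ and $v$. So
\[
K_S=\frac{\ip g{\ii v'}^2}{\ip{g^\parallel}z}-\ip g\xi
\]
depends only on $g^\parallel$.

The variable $\ip{g^\parallel}z$ has variance $\|v'\|^2\ge1/16$, so it lies in $[2,3]$ with probability at least $c$. On this event, $K_S$ is a quadratic polynomial in the Gaussian coordinate along $\ii v'$, with leading coefficient at least $1/48$. Given the other coordinates, $|K_S|\ge c$ with probability at least $1/2$. If also $\|g^\parallel\|\le2\sqrt d$, then $|K_S|\le d^5$. By the pigeonhole principle there is a number $k_S$, with $c\le|k_S|\le d^5$, such that the event
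\[
\ip{g^\parallel}z\in[2,3],\qquad\tfrac12\sqrt d\le\|g^\parallel\|\le2\sqrt d,\qquad|K_S-k_S|\le\eta'|k_S|
\]
has probability at least $c/\log d$. Let $\mathcal E_S$ be its intersection with the independent event $|\tau+k_S\ell/2|\le\eta'|k_S|\ell$.

On $\mathcal E_S$, Theorem~\ref{thm:fold} applies with $\kappa=k_S/\|g\|$ and $M=d^3$. Indeed, $\Gamma\le C\sqrt d$, $|\kappa|\ge c/\sqrt d$ and $\|A_S\|\le\sqrt d$, so \eqref{eq:H1} holds by the choice of $D$. Next, $F$ is spanned by $v$ and $\ii z$, and $H(\ii z)=\ii\beta=O(|\kappa|\ell)$. Finally, \eqref{eq:last} gives $\|g\|\ip v{Hv}=K_S+O(d|\tau|)$. These facts and the condition on $\tau$ imply \eqref{eq:H2}.

\emph{The second moment.} Since $|k_S|\ell=o(1)$,
\[
\frac{c|k_S|\ell}{\log d}\le\Pr(\mathcal E_S)\le C|k_S|\ell,\qquad\Pr(\mathcal E_S\cap\mathcal E_{S'})\le\frac{C|k_Sk_{S'}|\ell^2}{\sigma_{SS'}} .
\]
The last bound holds because $(\ip g{v_S},\ip g{v_{S'}})$ has density at most $1/(2\pi\sigma_{SS'})$. Let $X=\sum_{S\text{ good}}1_{\mathcal E_S}/|k_S|$. By \eqref{eq:spread},
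\[
\E X\ge cN\ell/\log d,\qquad\E X^2\le CN\ell+Cd^{3/4}N^2\ell^2 .
\]
As $N\ell\ge1$, we get $\Pr(X>0)\ge(\E X)^2/\E X^2\ge d^{-4/5}$.

On $\{X>0\}$ we have $\ip gz\ge1$, where the law of $g_j$ dominates the standard Gaussian measure. So each index in the second half can serve as $j_0$ with probability at least $d^{-4/5}$, independently. All of them fail with probability at most $e^{-d^{1/5}}$.

\subsection{Proof of (iii) for $d^{-D}\le r\le d^{-0.9}$}
Our bounds for square subsystems are too weak to give \eqref{eq:H1} at these scales. We construct a smaller, better conditioned set whose span nearly contains a prescribed vector.

\begin{lemma}\label{lem:select}
Fix $\epsilon>0$. Let $p,u_0\in\cH$ be orthogonal, with $\|p\|\le2$, $0.9\le\|u_0\|\le1.1$ and $|\ip{u_0}z|\le0.1$. Take $C_\epsilon d$ sensing vectors independent of $p,u_0$. With probability at least $1-e^{-\sqrt d}$, they contain a set $S$ such that $B_S$ is onto, $R_j\ge1$ on $S$, and $F=\ker B_S$ satisfies
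\[
\|B_S^+\|\le d^\epsilon,\qquad\|Q_Fp\|\le d^{-D-1},\qquad\|u_0-Q_Fu_0\|\le\eta' .
\]
\end{lemma}
\begin{proof}
Let $\epsilon'\le1/4$ be small and $\tau$ large; both are chosen at the end. The constants $C,c$ in this proof do not depend on them. We use $L=\lfloor\epsilon'\log_2d\rfloor$ stages, starting from $F_0=\cH$.

At stage $l$ we have a subspace $F_l$ of dimension $k_l$. We also have $u_l\in F_l$ with $u_l\perp p$ and $\|u_l-u_0\|\le\eta'$. We select $s_l=\lfloor k_l/2\rfloor$ new sensing vectors and let $F_{l+1}$ be the part of $F_l$ orthogonal to them. Thus $k_l$ is of order $2^{-l}d$ and is at least $d^{3/4}$.

If $Q_{F_l}p=0$ we stop. Otherwise let $e_l$ be the unit vector along it; then $e_l\perp u_l$. Choose a three-dimensional subspace $E\subset\cH$ containing $z,e_l,u_l$, and put $\delta_l=c\eta'2^{-l/2}$. Accept a new vector $\tilde g_j$ if
\[
\|Q_E\tilde g_j-\tau e_l\|\le10,\qquad|\ip{\tilde g_j}{u_l}|\le\delta_l,\qquad|\ip{\tilde g_j}z|\ge1 .
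\]

The projection of $z$ onto the plane $E\cap u_l^\perp$ has norm at least $1/2$. So this plane contains a unit disc, centered at distance $6$ from $\tau e_l$, on which $|\ip\cdot z|\ge2$. Thickening the disc shows that the acceptance probability is at least $c_\tau\delta_l$. A batch of $\lceil2s_l/(c_\tau\delta_l)\rceil$ vectors therefore supplies $s_l$ accepted ones, except with probability $e^{-ck_l}$. The batch sizes decay geometrically and sum to at most $C_\tau d$.

Acceptance depends only on the component in $E$, and $z\in E$. So each selected vector is the sum of $\tau e_l$, a vector in $E$ of norm at most $10$, and an independent standard Gaussian vector in $\cH\cap E^\perp$. Let $Y_l$ be the matrix with these rows, and put $D_i=F_i\cap F_{i+1}^\perp$. By (F1), the following hold except with probability $CLe^{-ck_l}$.
\begin{enumerate}
\item On $F_l\cap E^\perp$, the map $Y_l$ is onto, with least singular value at least $c\sqrt{k_l}$.
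\item For $i<l$, the norm of $Y_l$ on $D_i$ is at most $C\sqrt{k_i}$. Here we use $e_l\perp D_i$.
\item The mean $\bar g$ of the rows satisfies $\|Q_{F_l}\bar g-\tau e_l\|\le C$.
\end{enumerate}

Since $\bar g\perp F_{l+1}$, item 3 gives $\|Q_{F_{l+1}}p\|\le(C/\tau)\|Q_{F_l}p\|$. By item 1 there is $w\in F_l\cap E^\perp$ with $\|w\|\le C\delta_l$ and $Y_l(u_l+w)=0$. This $w$ is orthogonal to $p$. Set $u_{l+1}=u_l+w$. The corrections sum to at most $\eta'$.

The matrix of all selected rows is block lower triangular with respect to $D_0\oplus D_1\oplus\cdots$. Divide its $i$-th column block by $\sqrt{k_i}$. By items 1 and 2, the inverses of the diagonal blocks and the off-diagonal blocks then have norm at most $C$. Forward substitution gives $\|B_S^+\|\le C^L$.

Choose $\epsilon'$ so that $C^L\le d^\epsilon$. Then choose $\tau$ so that $2(C/\tau)^L\le d^{-D-1}$.
\end{proof}

The event $y_j\in[d^{-0.8},2d^{-0.8}]$ has probability at least $cd^{-0.6}$. So with high probability it holds for some $j_0$ in the first half of the indices. Write $a=a_{j_0}$ and $y=y_{j_0}$, and set
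\[
b=\ii a-y\,\ii z\in\cH,\qquad\alpha=\frac\ell{2y},\qquad p=a+\alpha b,\qquad u_0=b-\alpha\|b\|^2a .
\]
The vector $b$ is orthogonal to $a$ and $z$. Also $d^{-D}\le\alpha\le d^{-0.1}$. Hence $p\perp u_0$ and $u_0=\ii a+o(1)$.

Apply Lemma~\ref{lem:select} to $Cd$ vectors from the second half, with $\epsilon=1/(20C_2)$. By (F1), $\|A_S\|\le C$. So \eqref{eq:H1} holds with $M=d^\epsilon$ and $\kappa=\Gamma=1/y$.

Let $v$ be the unit vector along $Q_Fb$. Both $Q_Fb$ and $Q_F(\ii a)$ equal $v+O(\eta')$. Therefore
\[
\beta=Q_Fp-\alpha Q_Fb=-\tfrac12\kappa\ell\,(v+O(\eta')).
\]
As a real operator, $aa^*=aa^T+(\ii a)(\ii a)^T$, so $Q_Faa^*Q_F=vv^T+O(\eta')$. The rest of $H$ has norm at most $2M^3\sqrt d=o(\kappa)$. Thus \eqref{eq:H2} holds, and Theorem~\ref{thm:fold} completes the proof of (iii).

\subsection{Proof of (iv)}
Let $x=\mu z+x^\perp$ be aligned, with $z^*x^\perp=0$, $\mu\le2$ and $r_1/8\le\|x^\perp\|\le9$. Then $g_j^*x=\mu R_j+\gamma_j^*x^\perp$. The event
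\[
R_j\in[1,2],\qquad|\mathrm{Re}(g_j^*x)+0.5|\le0.1,\qquad|\mathrm{Im}(g_j^*x)|\le0.1
\]
has probability at least a positive constant. By (F2), with high probability it holds for some $j$, for every such $x$.

For this $j$, the phase $\omega$ of $g_j^*x$ has real part at most $-0.9$, and
\[
z^*P_jx=\mu+\delta\omega,\qquad\delta=\frac{R_j(R_j-|g_j^*x|)}{\|g_j\|^2}\in\Big[\frac{0.3}d,\frac5d\Big],\qquad0\le\|P_jx\|^2-\|x\|^2\le\frac5d .
\]
If $\mu\ge5/d$, then $|\mu+\delta\omega|\le\mu-\delta/2$. So $|z^*x|$ decreases, while $\|x\|$ and $\|x^\perp\|$ increase. Within $14d$ steps we reach $|z^*x|<5/d\le3/n$, and $\|x\|\le9$ throughout. This finishes the proof of Theorem~\ref{thm:gauss}. \qed

\section{Cyclic orders}\label{sec:cyclic}
This section proves Theorem~\ref{thm:cyclic}. By (F1), with high probability the full index set satisfies $\|A\|\le C\log n$ and $\|Bh\|\ge c\|h\|$ for $h\in\cH$. So Lemma~\ref{lem:sweep} applies to every ordered set with $M=C\log n$.

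By \eqref{eq:lin} and \eqref{eq:sweep}, if the error is at most $\ym/\log^Cn$, each pass multiplies it by at most $1-M^{-C}$. Within a pass it grows by a factor of at most $M^C$. This proves (a).

For (b), let $j_0$ minimize $R_j$, and write $a=a_{j_0}$, $y=y_{j_0}$. Then $y=(1+o(1))\ym$. Let $J=\{j:R_j\le n^{-1/4}\}$. With high probability,
\[
j_0\in J,\qquad y\le\frac{\log n}n,\qquad|J|\le\frac m{\sqrt n},\qquad\|A_J^*A_J-I\|\le n^{-1/5},
\]
the last by (F1). Condition on $J$ and on the vectors indexed by it.

\begin{lemma}\label{lem:turn}
For every fixed $\epsilon>0$ there is $C_0$ such that, with high probability, the set $S$ of indices outside $J$ can be ordered so that $\|\Pi_Sh-\ip aha\|\le\epsilon\|h\|$ for all $h\in\cH$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:cyclic}(b)}
Use the indices in $J'=J\setminus\{j_0\}$ first, then $S$ in the order of Lemma~\ref{lem:turn}, and finally $j_0$. Let
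\[
U=\{e^{\ii\theta}(z+h):\theta\in\R,\ h\in\cH,\ \|h+2ya\|<y/10\}.
\]
Start at $z+h\in U$ with $h\in\cH$. Near orthogonality gives $\|A_{J'}^*h\|\le(0.1+o(1))y$. We always have $|\rho_j(x)|\le|a_j^*(x-z)|$. Together with \eqref{eq:tri}, applied to $A_{J'}^*A_{J'}-I$, this shows that the steps through $J'$ satisfy
\[
\|s\|\le\|A_{J'}^*h\|+Cn^{-1/5}(\log n)\|s\| .
\]
They therefore move the iterate by at most $(0.1+o(1))y$. They change $z^*x$ by $o(y)$, because $\sum_Jy_j^2=o(1)$. After alignment we are at $z+h'$ with $\|h'+2ya\|\le y/4$.

For $j\in S$ we have $y_j\ge cn^{-3/4}$, so the remainder in \eqref{eq:sweep} is $o(y)$. By Lemma~\ref{lem:turn}, the sweep through $S$ ends at
\[
x=z-\mu ya+O(\epsilon y),\qquad7/4\le\mu\le9/4 .
\]
Here $a^*x=y(1-\mu+O(\epsilon))$ has phase $-1+O(\epsilon)$. Hence $P_{j_0}x=z-2ya+O(\epsilon y)$. Aligning moves this point by $O(\epsilon y)$, so it lies in $U$ when $\epsilon$ is small. \qed

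\subsection{Proof of Lemma~\ref{lem:turn}}
Let $p_0=\gamma_{j_0}/\|\gamma_{j_0}\|=a+o(1)$, and fix a plane $E\subset\cH\cap z^\perp$ containing it. Put $K=\lfloor m/(C_3d)\rfloor$, where $C_3$ is a large constant. We choose $C_3$ first and then $C_0$, so $K$ is as large as we like. Let $p_k$ be the rotation of $p_0$ in $E$ by the angle $\pi k/K$, for $k=1,\dots,2K$.

For $j\in S$, the line in $E$ orthogonal to $Q_Eg_j$ is within angle $\pi/(2K)$ of two opposite vectors $p_k$. Put $j$ in the block of one of them, chosen by a fair coin. Order each block by index, and run the blocks in the order $1,\dots,2K$. Let $\Psi_k$ be the product of the $\Pi_j$ in block $k$.

The length of $Q_Eg_j$ is Rayleigh and independent of its direction. So with high probability each block has between $C_3d/4$ and $2C_3d$ indices, and
\[
\textstyle\sum_{j\text{ in block }k}\ip{a_j}{p_k}^2\le C/K^2 .
\]

\emph{Each block nearly fixes $p_k$.} Write $p=p_k$. If $\Pi_j(p+u)=p+u'$, then
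\[
\|u'\|^2=\|u\|^2-\ip{a_j}u^2+\ip{a_j}p^2 .
\]
Let $\Psi$ be any product of distinct projections from the block. Summing this identity from $u=0$ bounds both $\|\Psi p-p\|^2$ and $\sum\ip{a_j}u^2$ by $C/K^2$. Hence $1-\|\Psi p\|^2=\sum\ip{a_j}{p+u}^2\le C/K^2$. The same applies to $\Psi^T$. Thus
\begin{equation}\label{eq:fix}
\|\Psi p-p\|,\ \|\Psi^Tp-p\|\le C/K,\qquad\ip{\Psi p}p\ge1-C/K^2 .
\end{equation}

\emph{Each block contracts $\cH\cap p_k^\perp$.} Condition on the blocks and on the directions $e_j$ of the vectors $Q_Eg_j$. Fix a unit vector $u\in\cH\cap p_k^\perp$ and follow it through block $k$. By \eqref{eq:fix}, its current image $h$ always satisfies $|\ip h{p_k}|\le C/K$.

The next inner product $\ip{g_j}h$ is a sum of three independent terms. They are $R_j\ip zh$, $\|Q_Eg_j\|\ip{e_j}h$, and a Gaussian term from the component of $h$ orthogonal to $z$ and $E$. If $\|h\|\ge1/4$, one of these three components of $h$ has size at least $0.1$. Then $\ip{g_j}h$ has a density bounded by a constant independent of $C_3$. So, with conditional probability at least $1/2$, the step lowers $\|h\|^2$ by $c/d$.

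There can be at most $d/c$ such steps. Chernoff's bound gives $\Pr(\|\Psi_ku\|>1/4)\le e^{-cC_3d}$. Take a union bound over the blocks and over a $1/2$-net of size $5^d$. With high probability, every $\Psi_k$ has norm at most $1/2$ on $\cH\cap p_k^\perp$.

\emph{The full turn.} For a unit vector $h\in\cH$, write $\Psi_k\cdots\Psi_1h=\alpha_kp_k+u_k$ with $u_k\perp p_k$. The two preceding parts give
\[
\|u_k\|\le\tfrac12\|u_{k-1}\|+C/K,\qquad|\alpha_k-\alpha_{k-1}|\le C/K^2+C\|u_{k-1}\|/K .
\]
Hence $\|u_k\|\le2^{-k}+C/K$ and $\alpha_{2K}=\ip h{p_0}+O(1/K)$. Since $p_{2K}=p_0=a+o(1)$, the lemma follows. \qed

\section{Discussion}
\subsection{Comparison with real-valued objects}
For uniformly random real sensing vectors, $\ym$ is of order $1/(m\sqrt n)$, and every fair order converges inside that radius. The analyses in \cite[Section 7.2]{TV} and \cite{ZY} identify the continuous phase as the obstacle to extending the real proof. Theorem~\ref{thm:main} shows that it also changes the behavior of the algorithm: when $m$ is polynomial in $n$, the radius for all fair orders drops from polynomially to exponentially small. The cause is that a nearly dependent subsystem turns the curvature of the equations into a second solution close to $z$.

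\subsection{Initialization and the length of the orders}
Our orders depend on $z$, and the one in Theorem~\ref{thm:main}(b) also depends on $x_0$. They rule out guarantees that hold for all orders. They do not show that the randomized algorithm fails to converge with positive probability, since it may return after leaving the ball.

At the smallest scales the orders must be very long. For an aligned $x$ with error $r\le\ym/2$, put $\chi=\ip{\nu_j(x)}{x-z}-\rho_j(x)$. By \eqref{eq:taylor},
\[
\|P_jx-z\|^2=r^2-\rho_j(x)^2-2\rho_j(x)\chi\le r^2+\chi^2\le r^2+16r^4/\ym^2 .
\]
So doubling an error $r\le\ym/4$ takes at least $c\,\ym^2/r^2$ steps.

\subsection{Other probabilistic models}
Theorems~\ref{thm:stable} and~\ref{thm:fold} are deterministic, but we have verified their hypotheses only for independent uniform sensing vectors. In the unitary model of \cite{ZY}, the corresponding radii remain open. It is also open whether $c_1$ and $C_1$ in Theorem~\ref{thm:main} can be made to agree asymptotically.

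\section{Summary}
For uniformly random complex sensing vectors, a constant radius of convergence for the Kaczmarz algorithm cannot be guaranteed for all orders. With high probability, the radius for orders made of permutations is $1/n$ up to logarithmic factors when $C_0n\le m\le n\log^2n$. The radius for all fair orders is $(n/m)^{2n}e^{O(n)}$ when $C_0n\le m\le e^{\sqrt n}$.

\end{document}
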